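# Tethered GANs: Unbiased Steepest Descent Without Spurious Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a generative adversarial network should have two properties. A mini-batch of data should give an unbiased estimate of its steepest descent direction, and following that direction should lead to the target. Wasserstein distances lack the first property and smooth kernel losses lack the second. We construct an adversarial divergence that has both in every dimension. It multiplies any smooth characteristic kernel loss by a factor that is arbitrarily close to one and does not depend on the data. Two data points give an unbiased update of bounded variance, the target is the only critical point, and a Łojasiewicz inequality holds for all pairs of distributions. Plain stochastic gradient descent on a nonparametric generator therefore converges from every initialization to every target at a polynomial rate. For targets with a square integrable density, the exponent of this rate is independent of the dimension. Two lower bounds limit how far the Łojasiewicz exponents can be improved.

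## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) moves a generated distribution $\mathbb Q$ toward a target $\mathbb P$ by descending a divergence $\tau(\mathbb P\Vert\mathbb Q)$. This can fail in two ways. The direction computed from a mini-batch may be biased, so that training does not descend $\tau$. Or the true gradient may vanish while $\mathbb Q\ne\mathbb P$, as happens in mode collapse.

Seward et al. (2018) asked whether some adversarial divergence admits unbiased mini-batch estimates of steepest descent. Their motive was convergence: if every update lowers the divergence enough, the generator must reach the target. Kernel losses are unbiased but have spurious critical points, so unbiasedness alone does not deliver this. The full question is whether a single, fixed divergence can be unbiased and also guarantee progress from every state.

We answer yes. Informally, our divergence has the following properties.

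- **A.** It tends to zero exactly when the Wasserstein distance does.
- **B.** Its critics are unconstrained.
- **C.** Its steepest descent direction is well defined, even at a collapsed generator.
- **D.** Two data points estimate this direction without bias and with bounded variance.
- **E.** Its slope is at least a fixed power of its value, for all $\mathbb P$ and $\mathbb Q$.

To our knowledge, no earlier divergence was known to combine A, D and E in every dimension. The resulting convergence theorem needs no annealing of the loss and no assumption on the target, the initialization or the trajectory.

The idea is to tie generated samples to randomly displaced copies of generated samples. The ties, which we call tethers, have heavy-tailed stiffness and are assigned by optimal transport. Their cost modifies the critic's penalty. Seward et al. designed their penalty so that its gradient could be left out of the generator update. Here that gradient is what removes the spurious critical points.

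Section 2 fixes notation. Sections 3 and 4 state the requirements and relate them to earlier work. Section 5 defines the tether penalty and states the inequality on which the paper rests. Section 6 defines the divergence, and Section 7 gives the convergence theorem and the lower bounds. Proofs are in the Appendix.

## 2 Notation and Assumptions

We work on the flat torus $X=\mathbb R^d/\ell\mathbb Z^d$ with $\ell=2/\sqrt d$, which has diameter one. Any bounded subset of $\mathbb R^d$ embeds isometrically in $X$ after rescaling. We write $|x-y|$ for the distance, $\mathbb U$ for the uniform distribution, and $B=[-\ell/2,\ell/2]^d$. Vectors in $B$ have length at most one.

The Wasserstein distances on the space $\mathcal P(X)$ of probability measures are $W_1$ and $W_2$. We set $\langle\phi,\mathbb Q\rangle=\int\phi\,d\mathbb Q$, and $\Vert v\Vert=(\mathbb E|v|^2)^{1/2}$ for a random vector $v$. Densities $\rho$ and their norms $\Vert\rho\Vert_2$ are taken with respect to $\mathbb U$.

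The generator is nonparametric. It is a random variable $y\sim\mathbb Q$ on a latent space rich enough to carry fresh independent noise. An update replaces $y$ by $y+v$ for a random vector $v$. Section 7 also treats finitely many particles.

**Definition 1** (Adversarial Divergence; Liu et al., 2017). An adversarial divergence has the form $\tau(\mathbb P\Vert\mathbb Q)=\sup_{G\in\mathcal G}\mathbb E_{\mathbb P\otimes\mathbb Q}[G]$ for a nonempty $\mathcal G\subseteq C(X^2)$.

**Definition 2** (Slope and Steepest Descent). The slope of $\tau(\mathbb P\Vert\cdot)$ at $\mathbb Q$ is
$$|\partial\tau|=\limsup_{\mathbb Q'\to\mathbb Q}\frac{(\tau(\mathbb P\Vert\mathbb Q)-\tau(\mathbb P\Vert\mathbb Q'))_+}{W_2(\mathbb Q,\mathbb Q')}.$$
We call $\mathbb Q$ critical if $|\partial\tau|=0$. A random vector $-\xi$ is a steepest descent direction if $\Vert\xi\Vert=|\partial\tau|$ and, as $\gamma\downarrow0$,
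$$\tau(\mathbb P\Vert\operatorname{law}(y-\gamma\xi))=\tau(\mathbb P\Vert\mathbb Q)-\gamma\Vert\xi\Vert^2+o(\gamma).$$

Our construction starts from a base loss $D$.

**Assumption 1** (Smooth Base Loss). The function $D:\mathcal P(X)^2\to[0,1]$ vanishes exactly when $\mathbb P=\mathbb Q$. Each pair has a potential $\phi=\phi_{\mathbb P,\mathbb Q}\in C^2(X)$, whose gradient is continuous in $\mathbb Q$ for the uniform norm. There are constants $K\ge1$ and $\alpha\in[0,1]$ such that, with $D=D(\mathbb P\Vert\mathbb Q)$:

1. $\langle\phi,\mathbb Q-\mathbb P\rangle\ge D$;
2. $\Vert\nabla^2\phi\Vert_{\rm op}\le KD^\alpha$ on $X$;
3. $\big|D(\mathbb P\Vert\operatorname{law}(y+v))-D-\mathbb E[\nabla\phi(y)\cdot v]\big|\le K\Vert v\Vert^2$ whenever $y\sim\mathbb Q$ and $\Vert v\Vert<\infty$.

Item 1 holds when $D$ is convex in $\mathbb Q$ and $\phi$ is its first variation. On $X$, a bound on the Hessian is also a bound on the gradient, because the gradient vanishes somewhere and the diameter is one.

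**Assumption 2** (Batch Size $m$). There are statistics $\hat D$ and $\hat\phi$, computed from $\mathbb Q$ and independent samples $x_1,\dots,x_m\sim\mathbb P$, such that $\mathbb E\hat D=D$, $\mathbb E\nabla\hat\phi=\nabla\phi$, $|\hat D|\le K$ and $|\nabla\hat\phi|\le K$.

**Example 1** (Kernel Loss). Let $\Phi$ be a $C^2$ map from $X$ to a Hilbert space $H$, scaled so that it and its first two derivatives have norm at most $1/2$. Suppose that $\mu_{\mathbb Q}=\mathbb E_{\mathbb Q}\Phi$ determines $\mathbb Q$. The squared maximum mean discrepancy (MMD) and its potential are
$$D=\Vert\mu_{\mathbb Q}-\mu_{\mathbb P}\Vert_H^2,\qquad \phi=2\langle\mu_{\mathbb Q}-\mu_{\mathbb P},\Phi\rangle_H.$$
Expanding the square and using Taylor's formula gives Assumption 1 with $K=1$ and $\alpha=1/2$. Assumption 2 holds with $m=2$ and
$$\hat D=\langle\mu_{\mathbb Q}-\Phi(x_1),\mu_{\mathbb Q}-\Phi(x_2)\rangle_H,\qquad \hat\phi=2\langle\mu_{\mathbb Q}-\Phi(x_1),\Phi\rangle_H.$$

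One such kernel is that of the Sobolev space $H^{d/2+3}(X)$, which we call the Sobolev kernel. Mollifying a centered 1-Lipschitz function at scale $r$ changes it by at most $r$ and gives Sobolev norm at most $C_dr^{-d/2-2}$. Optimizing over $r$ yields
$$W_1(\mathbb P,\mathbb Q)\le C_d\,D^{1/(d+6)}.\tag{1}$$

**Example 2** (A Family of Neural Critics). Let $f_\vartheta$ be critics whose values and first two derivatives are bounded by $1/2$. Let $\vartheta$ be random, let $m$ be even, and put $D=\mathbb E_\vartheta\langle f_\vartheta,\mathbb Q-\mathbb P\rangle^m$. If $D$ separates distributions, both assumptions hold with $K=m^2$ and $\alpha=1-1/m$. Hölder's inequality gives item 2, and the estimators use one data point per factor. As $m$ grows, $D^{1/m}$ tends to the essential supremum of $|\langle f_\vartheta,\mathbb Q-\mathbb P\rangle|$, the value of the best critic.

## 3 Requirements Suggested by Earlier Work

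The first three requirements adapt those of Seward et al. (2018). They go back to the Wasserstein GAN (Arjovsky et al., 2017), which has a suitable topology but a constrained critic, and to its relaxation by a gradient penalty (Gulrajani et al., 2017).

**Requirement 1** (Wasserstein Topology). $\tau(\mathbb P\Vert\mathbb Q_n)\to0$ if and only if $W_1(\mathbb P,\mathbb Q_n)\to0$.

**Requirement 2** (Unconstrained Critics). $\tau$ is an adversarial divergence whose critics range over a vector space.

**Requirement 3** (Canonical Update). Every pair $(\mathbb P,\mathbb Q)$ is assigned a steepest descent direction $-\xi$. The law of $(y,\xi)$ does not depend on a choice of optimal critic.

The penalized Wasserstein divergence of Seward et al. does not meet Requirement 1, although it is stated there to do so. With penalty weight one, it is the supremum over $f\in C^1$ of
$$\langle f,\mathbb P-\mathbb Q\rangle-\mathbb E_{\mathbb P\otimes\mathbb Q}\frac{(f(x)-f(y))^2}{|x-y|}.$$
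For disjoint compact supports, critics that are constant on each support give the lower bound $1/(4\,\mathbb E|x-y|^{-1})$. This stays away from zero for uniform distributions on two parallel unit squares in $\mathbb R^3$ that approach each other.

Their fourth requirement is a device for obtaining unbiased updates of low variance. We require this outcome directly.

**Requirement 4** (Unbiased Updates). From $\mathbb Q$ and a fixed number of data points one can form a direction $\hat\xi$ whose mean over the data is $\xi$ and whose norm $\Vert\hat\xi\Vert$ is uniformly bounded.

Wasserstein losses fail here (Bellemare et al., 2017; Bińkowski et al., 2018). Smooth kernel losses (Dziugaite et al., 2015; Li et al., 2015) meet all four requirements.

## 4 Guaranteed Progress Requirement

These requirements do not imply convergence. Let $D$ satisfy Assumption 1 and let $x$ minimize $x\mapsto D(\mathbb P\Vert\delta_x)$. By item 3, $\nabla\phi(x)=0$ and the slope at $\delta_x$ is zero. So every smooth loss has a spurious, fully collapsed critical point for every target that is not a point mass. We therefore add a requirement.

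**Requirement 5** (Global Łojasiewicz Inequality). There are $c,p>0$ such that $|\partial\tau|\ge c\,\tau^p$ for all $\mathbb P,\mathbb Q\in\mathcal P(X)$.

The closest results concern gradient flows of kernel losses. For the Coulomb kernel, the flow converges globally between bounded densities (Boufadène & Vialard, 2025; Chizat et al., 2026). When $d\ge2$, however, this loss can be infinite, and its sample gradient has infinite second moment.

For smoother Sobolev kernels, Chizat et al. (2026) prove local convergence near positive regular targets. Lin & Rigollet (2026) prove global convergence to the uniform target. Rosenzweig et al. (2026) rule out a universal global rate for energy kernels on $\mathbb R^d$. The sliced Wasserstein loss has stable spurious critical points (Choi & Seo, 2026). Table 1 summarizes the situation.

**Table 1.** Divergences and three of the requirements.

| Divergence | Req. 1 | Req. 4 | Req. 5 |
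|---|---|---|---|
| Wasserstein | yes | no | yes |
| Sliced Wasserstein | yes | no | no |
| Smooth MMD | yes | yes | no |
| Coulomb, $d\ge2$ | no | no | under density bounds |
| Tethered MMD (this paper) | yes | yes | yes |

Other approaches change the dynamics. The noise injection analysis of Arbel et al. (2019) assumes a condition along the trajectory. Annealed mean-field Langevin dynamics converges globally, with a logarithmic rate guarantee (Chizat, 2022). Trainable particle weights can give a benign landscape (Logarajah et al., 2026), but changing weights is not an update of the form $y\mapsto y+v$.

Our construction has precursors. Bolte et al. (2024) replace the entropy in simulated annealing by power-like penalties, and prove the required functional inequality in dimension one. Engquist et al. (2022) obtain algebraic rates in global optimization by tying the amount of exploration to the current loss. Sampling along segments appears in Gulrajani et al. (2017) and Seward et al. (2018).

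## 5 The Tether Penalty

Take independent random variables
$$y'\sim\mathbb Q,\qquad s\sim\operatorname{Unif}[0,1],\qquad \Delta\sim\operatorname{Unif}(B),\qquad a\ge1\ \text{ with }\Pr(a\ge t)=t^{-4}\text{ for }t\ge1.$$
Put $\zeta=s\Delta$ and $u=y'+\zeta$. The pair $(u,a)$ is a *tether* with anchor $u$ and stiffness $a$. Note that $\mathbb Ea=4/3$, $\mathbb Ea^2=2$ and $\mathbb Ea^3=4$.

**Definition 3** (Tether Penalty). Set
$$R(\mathbb Q)=\min\ \mathbb E\Big[\frac a2|y-u|^2\Big]\in[0,2/3],$$
where the minimum is over couplings of $y\sim\mathbb Q$ with the tether $(u,a)$.

Lemma 1 shows that the optimal coupling is unique and has the form $y=u+w$, where $w=w_{\mathbb Q}(u,a)\in B$. The *tether force* is
$$F=a\,w+b(y),\qquad b(y)=-\mathbb E_{\zeta,a}\big[a\,w_{\mathbb Q}(y+\zeta,a)\big].\tag{2}$$
The first term comes from the tether attached to $y$. The second comes from the anchors that move with $y$, and $|b|\le4/3$. Neither involves the data.

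**Theorem 1.** *Let $\mathbb Q\in\mathcal P(X)$ and $T>0$. Let $\phi\in C^2(X)$ satisfy $\Vert\nabla^2\phi\Vert_{\rm op}\le L$, where $L\ge T/2$. Then for every probability measure $\mathbb P'$ with a density $\rho\in L^2$,*
$$\langle\phi,\mathbb Q-\mathbb P'\rangle\ \le\ 5T+10\,(L/T)^2\,\Vert\rho\Vert_2\,\Vert\nabla\phi(y)+TF\Vert .$$

*Proof.* See Appendix A.2. ∎

In particular, if $\nabla\phi(y)+TF=0$, then the mean of $\phi$ under $\mathbb Q$ is within $5T$ of its global minimum, however high the barriers between its wells. The inequality is polynomial in $1/T$ and has no dimensional constants. With entropy in place of $R$, the corresponding log-Sobolev constant is in general exponential in $1/T$.

The mechanism resembles a siphon. Rare stiff tethers hold a thin chain of samples across every barrier. Since tethers are reassigned optimally, each sample in the chain can pass its tether to a neighbor. Short moves along the chain then carry mass from a high well to a low one.

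## 6 The Tethered Divergence

**Definition 4** (Tethered Divergence). For a base loss $D$ and $0<\lambda\le1/25$, set
$$\tau(\mathbb P\Vert\mathbb Q)=h\,D(\mathbb P\Vert\mathbb Q),\qquad h=\frac1{1-\lambda R(\mathbb Q)}.$$
Its gradient and the mini-batch estimate are
$$\xi=h\nabla\phi(y)+\lambda h^2DF,\qquad \hat\xi=h\nabla\hat\phi(y)+\lambda h^2\hat DF.\tag{3}$$

The tether force is weighted by the current loss. It therefore fades as the generator improves and does not move the minimizer.

**Theorem 2.** *Under Assumptions 1 and 2, $D\le\tau\le(1+\lambda)D$, and $\tau$ meets Requirements 1, 3, 4 and 5. For all $\mathbb P\ne\mathbb Q$,*
$$|\partial\tau|=\Vert\xi\Vert\ \ge\ \frac{\lambda^2}{40K^2M}\,D^{3-2\alpha},\qquad M=(KD^{\alpha-1})^{d/4}.\tag{4}$$
*If $\mathbb P$ has a density $\rho\in L^2$, then (4) also holds with $M=\Vert\rho\Vert_2$.*

*For the kernel losses of Example 1, $\tau$ meets all five requirements with batch size two, and*
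$$|\partial\tau|\ \ge\ \frac{\lambda^2}{40}\,D^{(d+16)/8}.\tag{5}$$

*Proof.* See Appendix A.3. ∎

For a kernel loss the adversarial form has two critics, $f\in H$ and $g\in C(X)$. Write $f(x)=\langle f,\Phi(x)\rangle_H$ and
$$S_g(y)=g(y)+\mathbb E_{\zeta,a}\min_{z\in X}\Big[\frac a2|z-(y+\zeta)|^2-g(z)\Big].$$
Then
$$\tau(\mathbb P\Vert\mathbb Q)=\sup_{f,g}\ \mathbb E_{\mathbb P\otimes\mathbb Q}\Big[2f(x)-2f(y)-\Vert f\Vert_H^2\big(1-\lambda S_g(y)\big)\Big].\tag{6}$$
The optimal $f$ has a closed form. The problem for $g$ is to maximize the concave functional $\langle S_g,\mathbb Q\rangle$, which involves no data. This is why optimizing the critics introduces no mini-batch bias.

## 7 Convergence Results

### 7.1 Stochastic Gradient Descent

Start from any $\mathbb Q_0$. At step $k$, draw a fresh batch of $m$ data points and form $\hat\xi$ from (3). Let $\mathbb Q_{k+1}$ be the law of $y-\gamma_k\hat\xi$ given that batch. Write $\tau_k=\tau(\mathbb P\Vert\mathbb Q_k)$ and
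$$p_0=3-2\alpha,\qquad p=p_0+(1-\alpha)d/4.$$

In the *particle version*, $\mathbb Q_k$ is uniform on $N$ points $y_i$. Each point independently draws a tether from the optimal coupling conditioned on $y=y_i$, and moves by the resulting $-\gamma_k\hat\xi$. By Lemma 2 the mean of this $\hat\xi$ is $N\nabla_{y_i}\tau$ wherever $\tau$ is differentiable in the points. So this too is unbiased stochastic gradient descent on $\tau$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let the target $\mathbb P$ and the initialization $\mathbb Q_0$ be arbitrary.*

1. *If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $W_1(\mathbb P,\mathbb Q_k)\to0$ almost surely.*
2. *With the constant step size $\gamma=n^{-1/2}$, for all $k\ge n$,*
$$\mathbb E\tau_k\le C(K,\lambda,\alpha,d)\;n^{-1/(4p)}.$$
*If $\mathbb P$ has a density $\rho\in L^2$, then also*
$$\mathbb E\tau_k\le C(K,\lambda,\alpha)\,\big(\Vert\rho\Vert_2^4/n\big)^{1/(4p_0)}.$$
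3. *Part 2 holds for the particle version when $N\ge n^{d+4}$.*

*Proof.* See Appendix A.4. ∎

For a kernel loss, the expected squared MMD is $O(n^{-2/(d+16)})$ for every target. It is $O(n^{-1/8})$ for targets with a square integrable density. For those targets and the Sobolev kernel, (1) gives $\mathbb EW_1=O(n^{-1/(8d+48)})$ and
$$|\partial\tau|\ge c(d,\lambda)\,W_1^{2d+12}/\Vert\rho\Vert_2.\tag{7}$$

### 7.2 Lower Bounds

The exponents in (5) and (7) grow linearly with $d$. This cannot be avoided.

**Theorem 4.**

1. *Suppose a divergence meets Requirement 4, and its gradient vanishes at $\mathbb P=\mathbb Q=\mathbb U$. If $\Vert\xi\Vert\ge cW_1(\mathbb P,\mathbb U)^\beta$ at $\mathbb Q=\mathbb U$ for some $c,\beta>0$ and all $\mathbb P$ with density at most $2$, then $\beta>d/2$.*
2. *Let $h:\mathcal P(X)\to[1,2]$ be any $W_2$-Lipschitz factor. There are kernel losses as in Example 1 and pairs $\mathbb P\ne\mathbb Q$, with $D$ arbitrarily small, for which $|\partial(hD)|\le C(h,d)\,D^{(d+6)/8}$.*

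*Proof.* See Appendix A.5. ∎

So the exponent in (7) is optimal up to a constant factor among all divergences with such unbiased updates. The leading term $d/8$ in (5) is optimal among data-independent Lipschitz factors that work uniformly over these kernels.

These results have limits. They concern nonparametric and particle generators, and do not cover a prescribed neural architecture. The batch size counts data points, while the transport problem on the generator's side is assumed to be solved exactly. We do not claim that the rates or the particle count in Theorem 3 are optimal, and we report no experiments.

## Appendix A: Proofs

Unless stated otherwise, $C$ depends only on $K$, $\lambda$ and $\alpha$. Functions on $X$ are identified with periodic functions on $\mathbb R^d$.

### A.1 Properties of the Tether Penalty

The displacement $\zeta$ has density $\kappa(x)=\int_0^1s^{-d}\mathbf 1\{x\in sB\}\,ds$, which is positive almost everywhere. So the anchor has an almost everywhere positive density $\mathbb Q*\kappa$, and it is independent of $a$.

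We use Kantorovich duality in the following form (Villani, 2009, Theorem 5.10). Let a continuous nonnegative cost on a product of Polish spaces be bounded by a sum of integrable functions of the two variables. Then the optimal cost equals the supremum of the dual problem over bounded continuous pairs. An optimal coupling exists, and so does an integrable pair of mutually $c$-conjugate functions attaining this value. The pair sums to the cost almost surely under every optimal coupling.

Our cost is at most $a/2$, so the theorem applies. One member $g$ of the pair is an infimum of continuous functions of $y$. It is thus upper semicontinuous and has a finite maximum, which we normalize to zero. The other member is
$$\psi_a(u)=\min_{y\in X}\Big[\frac a2|y-u|^2-g(y)\Big].$$
This function is $a$-Lipschitz in $u$ and $\frac12$-Lipschitz in $a$, and $\psi_a(u)-\frac a2|u|^2$ is concave on $\mathbb R^d$. Moreover,
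$$0\le\psi_a\le\frac a2,\qquad \psi_a\le-g,\qquad \langle-g,\mathbb Q\rangle\le\frac23.\tag{8}$$
The last bound holds because $-g(y)=\psi_a(u)-\frac a2|y-u|^2\le\frac a2$ under an optimal coupling.

**Lemma 1** (The Optimal Coupling). *The optimal coupling is unique, and $y=u+w$ with $w=-\nabla\psi_a(u)/a\in B$. Up to a null set, the function $w=w_{\mathbb Q}$ depends only on $\mathbb Q$. The function $b$ in (2) is well defined and continuous.*

*Proof.* This is the argument of McCann (2001). Under any optimal coupling, $y$ attains the minimum that defines $\psi_a(u)$. Choose any $w\in B$ with $y=u+w$. Then
$$\psi_a(u+z)\le\frac a2|w-z|^2-g(y)\qquad(z\in\mathbb R^d),$$
with equality at $z=0$. Since $u$ has a density given $a$, Rademacher's theorem shows that $\psi_a$ is almost surely differentiable at $u$. Hence $\nabla\psi_a(u)=-aw$. This determines both the coupling and $w$, and it does so almost everywhere because $\mathbb Q*\kappa>0$. Finally, $b$ is a convolution of a bounded function with an integrable one, so it is continuous. ∎

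**Lemma 2** (Upper Expansion). *Both $R$ and $\tau(\mathbb P\Vert\cdot)$ are $C$-Lipschitz for $W_2$. Let $(y,u,a)$ be optimally coupled, let $v$ be a random vector with $\mathbb E[a|v|^2]<\infty$, and put $\mathbb Q'=\operatorname{law}(y+v)$. Then*
$$\tau(\mathbb P\Vert\mathbb Q')\le\tau(\mathbb P\Vert\mathbb Q)+\mathbb E[\xi\cdot v]+C\,\mathbb E[a|v|^2].\tag{9}$$

*Proof.* Take $(y',v')$, $\zeta$ and $a$ independent, with $(y',v')$ distributed as $(y,v)$. Glue this family to $(y,v,u,a)$ along the common law of $(y'+\zeta,a)$ and $(u,a)$. Then $(u+v',a)$ is a tether for $\mathbb Q'$, so
$$R(\mathbb Q')\le\mathbb E\Big[\frac a2|w+v-v'|^2\Big].$$
We have $w=w_{\mathbb Q}(y'+\zeta,a)$. Independence therefore gives
$$-\mathbb E[a\,w\cdot v']=\mathbb E[b(y')\cdot v']=\mathbb E[b(y)\cdot v].$$
It also gives $\mathbb E[\frac a2|v-v'|^2]\le\mathbb E[a|v|^2]+\frac43\Vert v\Vert^2$. Since $a\ge1$, expanding the square yields
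$$R(\mathbb Q')\le R(\mathbb Q)+\mathbb E[F\cdot v]+3\,\mathbb E[a|v|^2].\tag{10}$$

Given any $\mathbb Q'$, gluing an optimal $W_2$ coupling along $y$ provides $v$ with $|v|\le1$ and $\Vert v\Vert=W_2(\mathbb Q,\mathbb Q')$. For this choice $\mathbb E[a|v|^2]\le\sqrt2\Vert v\Vert$, and always $\Vert F\Vert\le3$. Thus (10), used in both directions, shows that $R$ is Lipschitz. Assumption 1 shows that $D(\mathbb P\Vert\cdot)$ is Lipschitz, and so $\tau$ is too.

Return to general $v$, and let $\delta D$ and $\delta R$ be the changes in $D$ and $R$. Both are at most $C\Vert v\Vert$ in absolute value. Taylor expansion of $D/(1-\lambda R)$ bounds the change in $\tau$ by
$$h\,\delta D+\lambda h^2D\,\delta R+C\Vert v\Vert^2.$$
The coefficients of $\delta D$ and $\delta R$ are nonnegative. Item 3 of Assumption 1 and (10) now give (9). ∎

**Lemma 3** (Steepest Descent). *The norm $\Vert\xi\Vert$ is continuous in $\mathbb Q$, and $-\xi$ is a steepest descent direction.*

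*Proof.* Let $\mathbb Q_n\to\mathbb Q$. By (8) and the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which $\psi^n$ converges locally uniformly in $(u,a)$. Gradients of converging concave functions converge wherever they and the limit's gradient exist. So $w_{\mathbb Q_n}\to\tilde w$ almost everywhere, for some $B$-valued $\tilde w$.

Translation is continuous in $L^1$, so $\mathbb Q_n*\kappa\to\mathbb Q*\kappa$ in $L^1$. Hence $(u+\tilde w,u,a)$ is an admissible coupling for $\mathbb Q$, with cost $\lim R(\mathbb Q_n)=R(\mathbb Q)$. By Lemma 1, $\tilde w=w_{\mathbb Q}$ almost everywhere.

The functions $\mathbb E_a[a\,w_{\mathbb Q_n}(\cdot,a)]$ are uniformly bounded and converge almost everywhere. Since $\kappa\in L^1$, it follows that $b_n\to b$ uniformly. Viewed as functions of $(u,a)$, the gradients $\xi_n$ therefore converge almost everywhere to $\xi$. They are bounded by $Ca$, so $\Vert\xi_n\Vert\to\Vert\xi\Vert$. The subsequence was arbitrary, which proves continuity.

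Take $v=-\gamma\xi$ in (9). Since $\mathbb Ea^3<\infty$, this lowers $\tau$ by at least $\gamma\Vert\xi\Vert^2-C\gamma^2$. It moves $\mathbb Q$ by at most $\gamma\Vert\xi\Vert$ in $W_2$. Thus $|\partial\tau|\ge\Vert\xi\Vert$.

Conversely, apply (9) at $\mathbb Q_n$ with an optimal displacement to $\mathbb Q$ of length at most one. Put $\omega_n=W_2(\mathbb Q_n,\mathbb Q)$. For every $A\ge1$,
$$\tau(\mathbb P\Vert\mathbb Q)-\tau(\mathbb P\Vert\mathbb Q_n)\le\Vert\xi_n\Vert\,\omega_n+CA\,\omega_n^2+C\,\Vert a\mathbf 1_{a>A}\Vert\,\omega_n.$$
Divide by $\omega_n$, let $n\to\infty$, and then let $A\to\infty$. This gives $|\partial\tau|\le\Vert\xi\Vert$. In particular the decrease along $-\gamma\xi$ is at most $\gamma\Vert\xi\Vert^2+o(\gamma)$, which completes the expansion in Definition 2. ∎

### A.2 Proof of Theorem 1

Dividing $\phi$ by $T$, we may assume $T=1$. Put $A=2L\ge1$ and $\sigma=\Vert\nabla\phi(y)+F\Vert$. By Lemma 1, $\nabla\phi(y)+F$ is a function of the tether, namely
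$$e(u,a)=\nabla\phi(u+w)+aw+b(u+w).$$

*Step 1: for stiff tethers, $\psi_a$ follows the Moreau envelope of $\phi$.* For $a\ge A$ define
$$\phi_a(u)=\min_{z\in\mathbb R^d}\Big[\phi(u+z)+\frac a2|z|^2\Big].$$
The function in brackets is $(a-L)$-strongly convex, and $a-L\ge a/2$. So it has a unique minimizer $z_0$, the envelope is $C^1$ with $\nabla\phi_a(u)=-az_0$, and
$$\phi-\frac{|\nabla\phi|^2}{A}\le\phi_a\le\phi.\tag{11}$$
Strong convexity also gives $|w-z_0|\le\frac2a|\nabla\phi(u+w)+aw|$. Wherever $\psi_a$ is differentiable, we obtain
$$|\nabla\psi_a(u)-\nabla\phi_a(u)|=a|w-z_0|\le2|e(u,a)|+\frac83.\tag{12}$$

*Step 2: integrate along a segment of anchors.* By Fubini's theorem, for almost every $(y',\Delta,a)$ the function $\psi_a$ is differentiable at $y'+s\Delta$ for almost every $s$. The function $\psi_a-\phi_a$ is Lipschitz and $|\Delta|\le1$. On the event $a\ge A$, (12) therefore gives
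$$(\psi_a-\phi_a)(y'+\Delta)-(\psi_a-\phi_a)(y')\le\frac83+2\int_0^1|e(y'+s\Delta,a)|\,ds.$$
At the two ends, (8) and (11) give
$$(\psi_a-\phi_a)(y'+\Delta)\ge-\phi(y'+\Delta),\qquad (\psi_a-\phi_a)(y')\le-g(y')-\phi(y')+\frac{|\nabla\phi(y')|^2}{A}.$$
Since $|\nabla\phi|\le L=A/2$, we conclude that
$$\phi(y')-\phi(y'+\Delta)\le-g(y')+\frac12|\nabla\phi(y')|+\frac83+2\int_0^1|e(y'+s\Delta,a)|\,ds.\tag{13}$$

*Step 3: average over stiff segments that end in $\mathbb P'$.* Multiply (13) by
$$\Omega=A^4\,\mathbf 1_{a\ge A}\;\rho(y'+\Delta)$$
and take expectations. The endpoint $y'+\Delta$ is uniform on $X$ and independent of $(y',a)$. Hence $\mathbb E[\Omega\mid y']=1$, and the left side becomes $\langle\phi,\mathbb Q-\mathbb P'\rangle$.

On the right, the first term contributes at most $2/3$ by (8). The second contributes at most $\frac12(\sigma+\mathbb E|F|)\le\frac\sigma2+\frac43$. For the integral, $(y'+s\Delta,a)$ is the tether itself and $\mathbb E\Omega^2=A^4\Vert\rho\Vert_2^2$. By the Cauchy–Schwarz inequality this term contributes at most $2A^2\Vert\rho\Vert_2\,\sigma$. Altogether,
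$$\langle\phi,\mathbb Q-\mathbb P'\rangle\le\frac{14}3+\frac\sigma2+8L^2\Vert\rho\Vert_2\,\sigma\le5+10L^2\Vert\rho\Vert_2\,\sigma,$$
because $L\ge1/2$ and $\Vert\rho\Vert_2\ge1$. ∎

### A.3 Proof of Theorem 2

Since $0\le R\le2/3$ and $\lambda\le1/25$, we have $1\le h\le1+\lambda$. We check the requirements in turn.

- **Requirement 1.** The function $\tau(\mathbb P\Vert\cdot)$ is continuous on the compact space $\mathcal P(X)$ and vanishes only at $\mathbb P$.
- **Requirement 2, for kernel losses.** Kantorovich duality gives $R(\mathbb Q)=\sup_{g\in C(X)}\langle S_g,\mathbb Q\rangle$, and each $S_g$ is continuous. Maximizing (6) over $g$ leaves $2\langle f,\mu_{\mathbb P}-\mu_{\mathbb Q}\rangle_H-(1-\lambda R)\Vert f\Vert_H^2$. Its maximum over $f$ is $hD$.
- **Requirement 3.** This follows from Lemmas 1 and 3.
- **Requirement 4.** The quantities $h$ and $F$ do not involve the data. By Assumption 2, the mean of $\hat\xi$ is $\xi$ and $|\hat\xi|\le Ca$.

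It remains to prove (4), which implies Requirement 5. Put $T=\lambda hD$ and $L=KD^\alpha$. Then
$$\xi=h\,(\nabla\phi(y)+TF),\qquad \lambda D\le T\le D/20\le L.$$
Let $r=(D/L)^{1/2}\le1$, and let $\mathbb P'$ be the law of $x+r\Delta$ with $x\sim\mathbb P$ independent of $\Delta$. Its density is at most $r^{-d}$, so its $L^2$ norm is at most $r^{-d/2}=M$. Since $\Delta$ has mean zero, Taylor's formula gives $\langle\phi,\mathbb P'-\mathbb P\rangle\le Lr^2/2=D/2$. If $\mathbb P$ has a density $\rho\in L^2$, we may instead take $\mathbb P'=\mathbb P$ and $M=\Vert\rho\Vert_2$.

In either case, item 1 of Assumption 1 and Theorem 1 give
$$\frac D2\le\langle\phi,\mathbb Q-\mathbb P'\rangle\le\frac D4+\frac{10K^2D^{2\alpha}}{\lambda^2D^2}\,M\,\Vert\xi\Vert.$$
Rearranging gives (4). Setting $K=1$ and $\alpha=1/2$ gives (5). ∎

### A.4 Proof of Theorem 3

Condition on the batch and apply (9) with $v=-\gamma_k\hat\xi$. The remainder is at most $C\gamma_k^2$, because $|\hat\xi|\le Ca$ and $\mathbb Ea^3<\infty$. Averaging over the batch and using Theorem 2,
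$$\mathbb E[\tau_{k+1}\mid\text{past}]\le\tau_k-\gamma_k\Vert\xi\Vert^2+C\gamma_k^2\le\tau_k-c\gamma_k\tau_k^\beta+C\gamma_k^2.\tag{14}$$
Here $\beta=2p$ and $c=c(K,\lambda,\alpha,d)>0$. If $\mathbb P$ has a density $\rho\in L^2$, we may also take $\beta=2p_0$ and $c=c(K,\lambda,\alpha)/\Vert\rho\Vert_2^2$. In both cases $\beta\ge2$.

*Part 1.* We use the theorem of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}\mid\text{past}]\le V_k-A_k+B_k$ and $\sum B_k<\infty$, then almost surely $V_k$ converges and $\sum A_k<\infty$. By (14), $\tau_k$ converges and $\sum\gamma_k\tau_k^\beta<\infty$. Since $\sum\gamma_k=\infty$, the limit is zero, and Requirement 1 gives the claim.

*Part 2.* By Jensen's inequality, $t_k=\mathbb E\tau_k$ satisfies
$$t_{k+1}\le t_k-c\gamma t_k^\beta+C\gamma^2.$$
Put $t_*=(2C\gamma/c)^{1/\beta}$. If $t_k\ge t_*$, then $t_{k+1}\le t_k-c\gamma t_k^\beta/2$, and convexity of $t\mapsto t^{1-\beta}$ gives $t_{k+1}^{1-\beta}\ge t_k^{1-\beta}+c\gamma/2$. If $t_k<t_*$, then $t_{k+1}\le t_*+C\gamma^2$. So once the sequence is below $t_*+C\gamma^2$ it stays there, and
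$$t_k\le\max\big\{t_*+C\gamma^2,\ (c\gamma k/2)^{-1/(\beta-1)}\big\}.$$
Take $\gamma=n^{-1/2}$ and $k\ge n$. If $c\sqrt n\ge1$, the right side is at most $C(c^2n)^{-1/(2\beta)}+C/n$. Otherwise the same bound follows from $\tau\le2$. The two choices of $(c,\beta)$ give the two claims.

*Part 3.* Given the past and the batch, the new particles are independent. The average of their laws is the measure $\tilde{\mathbb Q}$ that the nonparametric step would produce.

Partition $X$ into $J^d$ equal cubes, where $J=\lfloor N^{1/(d+4)}\rfloor$. Each has diameter at most $2/J$. The empirical mass of a cube $O$ has mean $\tilde{\mathbb Q}(O)$ and variance at most $\tilde{\mathbb Q}(O)/N$. Match as much mass as possible within cubes and move the rest a distance at most one. By the Cauchy–Schwarz inequality,
$$\mathbb EW_2^2(\mathbb Q_{k+1},\tilde{\mathbb Q})\le\frac4{J^2}+\Big(\frac{J^d}{N}\Big)^{1/2}\le17N^{-2/(d+4)}.$$
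Since $\tau$ is Lipschitz, (14) acquires an extra term $CN^{-1/(d+4)}\le C\gamma^2$. The proof of Part 2 then applies unchanged. ∎

### A.5 Proof of Theorem 4

*Part 1.* We use an orthogonality argument of the kind in Shalev-Shwartz et al. (2017). Choose one $k$ from each pair $\pm k$ of nonzero integer vectors. Let $\mathbb P_k$ have density $\rho_k(x)=1+\cos(2\pi k\cdot x/\ell)$. Testing with the same cosine gives $W_1(\mathbb P_k,\mathbb U)\ge\ell/(4\pi|k|)$.

The functions $G_k=\prod_{i=1}^m\rho_k(x_i)-1$ are orthogonal in $L^2(\mathbb U^m)$, with squared norm $(3/2)^m-1$. Fix $\mathbb Q=\mathbb U$ and regard $\hat\xi$ as a Hilbert-valued function of the batch. Its mean under $\mathbb U^m$ is zero, so the gradient for the target $\mathbb P_k$ is $\xi_k=\mathbb E_{\mathbb U^m}[G_k\hat\xi]$. Bessel's inequality gives
$$\sum_k\Vert\xi_k\Vert^2\le(3/2)^m\,\mathbb E_{\mathbb U^m}\Vert\hat\xi\Vert^2<\infty.$$
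The assumed lower bound then forces $\sum_k|k|^{-2\beta}<\infty$, that is, $\beta>d/2$.

*Part 2.* Constants here may depend on $h$ and $d$. For small $r$, choose $J\ge cr^{-d}$ disjoint balls $O_j$ of radius $r$ with centers $x_j$. Put $\chi_j(x)=\chi((x-x_j)/r)$, where $\chi$ is smooth, supported in the unit ball, and satisfies $0\le\chi\le\chi(0)=1$.

For a small constant $c_0$, the map $\Phi=c_0r^2(\chi_1,\dots,\chi_J)$ and its first two derivatives are bounded by $1/4$. Write $q_j=\langle\chi_j,\mathbb Q\rangle$. For the target $\mathbb P=\delta_{x_j}$,
$$hD=c_0^2r^4\big[(1+|q|^2)\,h-2q_jh\big].$$
Let $\mathbb Q$ minimize the continuous function $(1+|q|^2)h$, which does not depend on $j$. Then choose $j$ with $\mathbb Q(O_j)\le1/J$.

At $\mathbb Q$ the first term in brackets has zero slope. The second changes, per unit of $W_2$, at a rate of at most
$$C\big(\Vert\nabla\chi_j\Vert_{L^2(\mathbb Q)}+q_j\big)\le Cr^{d/2-1}.$$
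Hence $|\partial(hD)|\le Cr^{3+d/2}$, while $D$ lies between two constant multiples of $r^4$. This is the claimed bound.

Finally, append to $\Phi$ any feature map from Example 1, multiplied by a small $\varepsilon>0$. The resulting mean embedding determines distributions. Both $D$ and the slope change by $O(\varepsilon^2)$, so the bound persists when $\varepsilon$ is small enough. ∎
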